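# Logarithmic Lyapunov Functions for Lotka-Volterra Systems: A Global Attractivity Criterion, a Converse Theorem and the Zeeman-Zeeman Example

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend Karafyllis' global attractivity theorem for Lotka-Volterra systems of any dimension to sums of Lyapunov terms that need not be monotone individually. The extended criterion has a converse. Its strict form holds on the whole orthant if and only if the interior equilibrium is globally attractive, its Jacobian is Hurwitz, and Jansen's linear inequalities at the boundary equilibria, including those at infinity, are solvable. With two terms, the criterion proves the global attractivity conjectured by Zeeman and Zeeman for a three-species example, on which the earlier theorem is shown to be vacuous. When the leading matrix inequality of the earlier theorem is strict, we also replace its boundedness and persistence assumptions by an algebraic test that is sharp apart from one equality case.

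## 1. Introduction

A basic question about a Lotka-Volterra model is whether every community in which all species are present approaches the coexistence equilibrium. Local stability does not settle it, because limit cycles and boundary attractors can coexist with a stable equilibrium (see [5]).

Much is known under structural assumptions. Zeeman and Zeeman [14] treated competitive systems with a split Lyapunov function. For three species, Lu and Lu [8] obtained criteria from compound matrices, and Wang, Shao and Dai [12] recently proved that D-stability implies global stability.

For arbitrary dimension and arbitrary interactions, the main tools are the following.

**(A)** The Volterra-Lyapunov theorem (see [3, 5]).

**(B)** The eigenvector conditions of Baigent and Hou [1], which assume permanence.

**(C)** The theorem of Karafyllis [7, Theorem 1], which unifies (A) and (B).

Result (C) is the closest to the present work. It asks each of its matrices to be semidefinite separately. It also assumes that solutions are bounded and, except under certain sign restrictions, persistent. Example 2 of [7] is a system, conjectured in [14] to have a globally attractive equilibrium, for which no admissible parameters could be found.

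We improve (C) in four ways.

- Theorem 1 contains (C) and imposes a sign only on a state-dependent sum of quadratic forms.
- Theorem 2 identifies exactly the systems covered by the strict form of Theorem 1. When the Jacobian is Hurwitz and Jansen's inequalities are solvable, the criterion is necessary and sufficient.
- Example 1 proves the conjecture for the system just mentioned. We know of no earlier proof.
- Theorem 3 treats the definite case of (C) without assuming boundedness or persistence.

The individual terms we use, and the identity for their derivatives, come from [7]. When all their weights are positive they are the classical Lyapunov functions of evolutionarily stable states [5]. The passage to the replicator equation is Hofbauer's [4], and the boundary inequalities are Jansen's [6]. Lemma 1 combines the invariant-measure approach to permanence [2, 10] with the duality between invariant measures and auxiliary functions [11]. Approximating a smooth converse Lyapunov function within an explicit family follows Peet [9], who used polynomials on bounded regions. Here the approximation must remain valid up to the boundary of the orthant and at infinity.

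Section 2 states the results. Section 3 contains the examples and the comparison with earlier work, Section 4 the proofs, and Section 5 some open questions.

**Notation.**

- $1_n=(1,\dots,1)^T$. For $x\in\mathbb R^n_+$ we always write $z=x-1_n$ and $\sigma=1+\sum_i x_i$.
- Inequalities between vectors and $\ln x$ are understood entrywise, and $x^k=\prod_i x_i^{k_i}$.
- $C^S=(C+C^T)/2$. The symbols $\prec,\preceq,\succ$ refer to the definiteness order of symmetric matrices.
- $\Delta=\{y=(y_0,\dots,y_n)\ge0:\sum_i y_i=1\}$. Its interior and boundary, and gradients of functions on it, are relative to its affine hull.

## 2. Main Results

After scaling its interior equilibrium to $1_n$, a Lotka-Volterra system reads

$$\dot x=\operatorname{diag}(x)A(x-1_n),\qquad x\in\mathbb R^n_+. \tag{1}$$

A solution is *interior* if $x(0)>0$, and *persistent* if $\liminf_{t\to\infty}x_i(t)>0$ for all $i$. It *ends in* a set $F$ if it lies in $F$ on a final part of its maximal forward interval of existence. The set $F$ is *absorbing* if all interior solutions end in it. The point $1_n$ is *globally attractive* if all interior solutions exist for $t\ge0$ and tend to $1_n$.

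System (1) is *uniformly bounded* if all solutions exist for $t\geq 0$ and have a common ultimate upper bound. It is *permanent* if, in addition, the components of interior solutions have a common positive ultimate lower bound.

For $k\in\mathbb R^n$ and $b\in\mathbb R$, put

$$H(k,b)=\operatorname{diag}(k)+bkk^T,\qquad R(k,b)=(H(k,b)A)^S,\qquad S_{k,b}(x)=1-bk^Tz .$$

For $b\ne0$ and $x>0$, define

$$V_{k,b}=\frac{1-S_{k,b}\,x^{bk}}{b},\qquad L_{k,b}=-\frac1b\ln S_{k,b}-k^T\ln x,$$

the second wherever $S_{k,b}>0$. For $b=0$ put $V_{k,0}=L_{k,0}=k^T(z-\ln x)$. We call $L_{k,b}$ a *logarithmic term*. Along (1),

$$\dot V_{k,b}=x^{bk}\,z^TR(k,b)z,\qquad \dot L_{k,b}=\frac{z^TR(k,b)z}{S_{k,b}}. \tag{2}$$

Given $c_j,b_j\in\mathbb R$ and $k^{(j)}\in\mathbb R^n$ for $j=1,\dots,m$, write $R_j$ and $S_j$ for the corresponding matrices and affine functions. Set

$$\theta=\sum_jc_jk^{(j)},\qquad \theta_0=-\sum_j\frac{c_j}{b_j}-1_n^T\theta,\qquad \Theta=(\theta_0,\theta),$$

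where $\theta_0$ and $\Theta$ are used only if all $b_j\neq0$.

**Theorem 1:** *Let $F\subseteq\mathbb R^n_+$ be closed. Let $U=\sum_{j=1}^m c_jU_j$, where each $U_j$ is $V_{k^{(j)},b_j}$ or $L_{k^{(j)},b_j}$, the latter being allowed only if $S_j>0$ on $F$. Let $\omega_j=x^{b_jk^{(j)}}$ in the first case and $\omega_j=1/S_j$ in the second. Suppose that*

$$\dot U(x)=z^T\Big(\sum_{j=1}^m c_j\,\omega_j(x)R_j\Big)z\le0\quad\text{for all }x\in F,\ x>0, \tag{3}$$

*and that every compact invariant subset of $\{x\in F:x>0,\ \dot U(x)=0\}$ is contained in $\{1_n\}$. Then an interior solution that ends in $F$ exists for all $t\ge 0$ and tends to $1_n$ in each of the following cases:*

**(a)** *the solution is bounded and persistent;*

**(b)** *the solution is bounded, all terms are logarithmic, and $\theta>0$;*

**(c)** *all terms are logarithmic with $b_j\ne0$ and $\inf_F S_j/\sigma>0$, and $\Theta>0$.*

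No individual $R_j$ has to be semidefinite. We call $U$ a *certificate on $F$* if it satisfies the requirements in (c) and, for some $\varepsilon>0$,

$$\sum_{j=1}^m c_j\frac{z^TR_jz}{S_j(x)}\le-\varepsilon\frac{|z|^2}{\sigma}\quad\text{for all }x\in F,\ x>0. \tag{4}$$

To decide when a certificate exists, we compactify the orthant as in [4]. The map $y=\pi(x)=(1,x)/\sigma$ and the time change $d\tau=\sigma\,dt$ turn (1) into

$$y_i'=y_ig_i(y),\qquad g_i(y)=(Gy)_i-y^TGy,\qquad G=\begin{bmatrix}0&0\\-A1_n&A\end{bmatrix}, \tag{5}$$

where $i=0,\dots,n$ and a prime denotes $d/d\tau$. System (5) defines a smooth flow $\varphi_\tau$ on $\Delta$, and the face $y_0=0$ represents infinity. The point $1_n$ is globally attractive exactly when $y^*=\pi(1_n)$ attracts every point of $\operatorname{int}\Delta$. At an equilibrium $e$, the numbers $g_i(e)$ are the invasion rates. If $e=\pi(\xi)$, then $g(e)$ is a positive multiple of $(0,A(\xi-1_n))$.

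**Theorem 2:** *Let $F\subseteq\mathbb R^n_+$ be closed, convex and absorbing, with $1_n\in\operatorname{int}F$. (The choice $F=\mathbb R^n_+$ is always admissible.) Let $\hat F$ be the closure of $\pi(F)$. A certificate on $F$ exists if and only if all of the following hold:*

**(i)** *$1_n$ is globally attractive;*

**(ii)** *$A$ is Hurwitz;*

**(iii)** *there is a vector $\Lambda>0$ in $\mathbb R^{n+1}$ with $\Lambda^Tg(e)>0$ for every equilibrium $e\in\hat F\cap\partial\Delta$ of (5).*

For $F=\mathbb R^n_+$, condition (iii) is Jansen's linear test for permanence [6]. It is vacuous when $F$ is a compact subset of the open orthant, which gives the first corollary.

**Corollary 1:** *Let $A$ be Hurwitz and let (1) be permanent. Fix any compact convex absorbing set $F\subset\operatorname{int}\mathbb R^n_+$ with $1_n\in\operatorname{int}F$. Then $1_n$ is globally attractive if and only if there is a certificate on $F$.*

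**Corollary 2:** *Let $n=3$, and suppose that (1) is uniformly bounded for all matrices near $A$ (for instance, all entries of $A$ are negative). Then there is a certificate on $\mathbb R^3_+$ if and only if $1_3$ is globally attractive for all matrices near $A$.*

The last result concerns a single term with arbitrary signs. It makes no assumption about the behavior of solutions.

**Theorem 3:** *Suppose that $R(k,b)\prec0$, and write $H=H(k,b)$.*

**(a)** *If $H$ is not positive definite, then $1_n$ is not globally attractive.*

**(b)** *If $H\succ0$ and $b\le0$, then $1_n$ is globally attractive.*

**(c)** *Let $H\succ0$ and $b>0$. Then $w=(w_0,\dots,w_n)=(-1/b-1_n^Tk,\ k)$ has one negative entry $w_l$ and $n$ positive entries. There is exactly one $e\in\Delta$ with $e_l=0$ and $g_i(e)\le0$ for all $i\ne l$. The point $1_n$ is globally attractive if $g_l(e)>0$, and it is not globally attractive if $g_l(e)<0$.*

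Parts (a) and (b) reduce to classical facts and are included to complete the case distinction. The new statement is (c).

## 3. Examples and Comparison with Existing Results

**Example 1 (the Zeeman-Zeeman system; [14] and [7, Example 2]):** Let $A=-M$, where

$$M=\begin{bmatrix}5&10&2\\4&7&11\\10&2&8\end{bmatrix},\qquad r=M1_3=\begin{bmatrix}17\\22\\20\end{bmatrix}. \tag{6}$$

The leading $2\times2$ minor of $M$ is negative, so $A$ is not D-stable and [12] does not apply. We prove that **$1_3$ is globally attractive**.

Take $k^{(1)}=(13,32,15)^T$, $b_1=-1/50$, $c_1=8$ and $k^{(2)}=(9,8,10)^T$, $b_2=1/10$, $c_2=3$, with both terms logarithmic. Then

$$S_1=\frac{13x_1+32x_2+15x_3-10}{50},\qquad S_2=\frac{37-9x_1-8x_2-10x_3}{10},$$

$$U=400\ln S_1-30\ln S_2-131\ln x_1-280\ln x_2-150\ln x_3 .$$

Let

$$F=\{x\ge0:\ 133x_1+200x_2+150x_3\ge373,\ \ 85x_1+96x_2+95x_3\le306\}.$$

These two inequalities say that $\frac9{20}S_2\le S_1\le\frac85S_2$. The second implies $9x_1+8x_2+10x_3\le\frac{9}{85}\cdot306<37$. Hence $S_2>0$ and $S_1>0$ on $F$.

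*The set $F$ is absorbing.* For a vector $a>0$ and a number $d>0$, put $\xi_i=a_ix_i/d$ and $s=\sum_i\xi_i$. Then

$$\dot s=(1-s)\,r^T\xi-\xi^TB\xi,\qquad B_{ij}=M_{ij}\,d/a_j-r_i .$$

For $a=(85,96,95)$ and $d=306$ we have $(d/a_j)_j\ge(3.6,\,3.18,\,3.22)$. So, for $\xi\geq0$,

$$\xi^TB\xi\ge\xi_1^2+0.26\xi_2^2+5.76\xi_3^2+7.2\xi_1\xi_2+5.44\xi_1\xi_3-0.22\xi_2\xi_3\ge0.15|\xi|^2\ge0.05s^2 .$$

Thus $\dot s\le-0.05$ whenever $s\ge1$. All solutions are therefore bounded and eventually satisfy the second inequality defining $F$.

For $a=(133,200,150)$ and $d=373$ we have $(d/a_j)_j\le(3,\,2,\,2.49)$. So, for $\xi\geq0$,

$$\xi^TB\xi\le-2\xi_1^2-8\xi_2^2-0.08\xi_3^2-7\xi_1\xi_2-2.02\xi_1\xi_3-10.61\xi_2\xi_3\le-0.08s^2 .$$

Thus $\dot s\ge17(1-s)s+0.08s^2\ge0.08s$ whenever $s\le1$. Every interior solution eventually satisfies the first inequality as well.

*Inequality (3) is strict on $F$ away from $1_3$.* We have $M^Tk^{(1)}=(343,384,498)^T$ and $M^Tk^{(2)}=(177,166,186)^T$, which give

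$$R_1=\frac1{100}\begin{bmatrix}2418&3068&2819\\3068&2176&2596\\2819&2596&2940\end{bmatrix},\qquad R_2=-\frac1{20}\begin{bmatrix}4086&4130&4624\\4130&3776&4228\\4624&4228&5320\end{bmatrix}.$$

Both matrices are indefinite. On $F$,

$$\dot U=\frac8{S_1}z^T(R_1+TR_2)z,\qquad T=\frac{3S_1}{8S_2}\in\Big[\frac{27}{160},\frac35\Big]\subset\Big[\frac16,\frac35\Big].$$

At the endpoints of the larger interval,

$$-300\Big(R_1+\frac16R_2\Big)=\begin{bmatrix}2961&1121&3103\\1121&2912&2782\\3103&2782&4480\end{bmatrix},$$

$$-100\Big(R_1+\frac35R_2\Big)=\begin{bmatrix}9840&9322&11053\\9322&9152&10088\\11053&10088&13020\end{bmatrix}.$$

The leading principal minors are $2961,\ 7365791,\ 1397671840$ for the first matrix and $9840,\ 3155996,\ 463194608$ for the second. By convexity, $R_1+TR_2\prec0$ throughout the interval. Since $\theta=(131,280,150)^T>0$, Theorem 1(b) proves the claim. $\triangleleft$

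### I. Theorem 1 contains the theorem of Karafyllis

Theorem 1 of [7] assumes constants $\kappa,\mu>0$, $\nu,\delta\ge0$, $b\in\mathbb R$ and vectors $p,q,k\in\mathbb R^n$, $\beta\ge0$ such that

$$R=R(k,b)\preceq0,\qquad Q=R(q,0)-\delta pp^T\preceq0,\qquad \mu\ge\beta^T1_n-\kappa\nu,$$

$$\big(\operatorname{diag}(p)A+(\beta-\nu p)p^T\big)^S=0,\qquad A^Tp=-(\mu-\nu\kappa)p-\kappa\beta .$$

It also assumes a closed set $F$ in which all forward complete interior solutions end. The largest invariant subset of

$$C=\{x\in F: z^TRz=z^TQz=p^Tz=0\}$$

must meet the open orthant only at $1_n$. The conclusion is that a bounded interior solution tends to $1_n$ in three cases. In the first, the solution is persistent. The other two both require $p\le0$ and $q+k>c^*p$ for some $c^*>0$. In addition, the second requires $b=0$, and the third requires $k\ge0$, $b<0$, $bk^T1_n>-1$ and $q\ge c^*p$.

The two equations above give

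$$R(-p,1/\kappa)=-(\mu/\kappa)\,pp^T. \tag{7}$$

They also give, for $S=S_{-p,1/\kappa}=1+p^Tz/\kappa$ (see [7, equation (25)]),

$$\dot S=\mu+\nu\kappa S^2-S\,(\beta^Tx+\mu-\beta^T1_n+\nu\kappa).$$

Along a bounded solution the last bracket is nonnegative and bounded, so $S$ eventually exceeds a positive constant. Let $F'\subseteq F$ be the compact closure of a sufficiently late tail of the solution. For $U=V_{k,b}+L_{q,0}+cL_{-p,1/\kappa}$,

$$\dot U=x^{bk}z^TRz+z^TQz-\Big(\frac{c\mu}{\kappa S}-\delta\Big)(p^Tz)^2 .$$

For large $c$ this is nonpositive on $F'$ and vanishes only in $C$. The first case therefore follows from Theorem 1(a) on $F'$.

In the other two cases $S_{k,b}>0$ on $\mathbb R^n_+$, so $V_{k,b}$ may be replaced by $L_{k,b}$. Then $\theta=k+q-cp>0$ for $c\ge c^*$, and Theorem 1(b) applies. The assumption $q\ge c^*p$ is not needed.

### II. The inclusion is strict

For the matrix (6), we show that $R(k,b)\preceq0$ forces $H=H(k,b)=0$. This proves what the numerical search in [7] suggested.

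Suppose first that $H$ is invertible. Then all $k_i\ne0$, and $H^{-1}=\operatorname{diag}(k)^{-1}-c\,1_31_3^T$ for some real $c$. The matrix

$$X=\begin{bmatrix}776&-480&-196\\-480&800&-400\\-196&-400&599\end{bmatrix}$$

is positive definite, with leading minors $776,\ 390400,\ 3692800$. The diagonal of $XA$ vanishes, and $1_3^TXA1_3=0$. Hence

$$\operatorname{tr}\big(XH^{-1}R(k,b)H^{-1}\big)=\operatorname{tr}(XAH^{-1})=0,$$

so $R(k,b)=0$. But then $A=-H^{-1}A^TH$ has trace zero, which is false.

Therefore $H$ is singular, so some $k_i=0$ or $1+bk^T1_3=0$. Its kernel thus contains a coordinate vector or $1_3$. If $Hv=0$, then $v^TR(k,b)v=0$, hence $R(k,b)v=0$, hence $HAv=0$. So the kernel is $A$-invariant. For the three coordinate vectors and $1_3$, the values of $\det[v,Mv,M^2v]$ are $-1028,-1052,-1150,-146$. The kernel is therefore $\mathbb R^3$.

By (7), every admissible choice in [7, Theorem 1] has $p=0$, and then $R=Q=0$. Thus $C=F$, and the matrix conditions of that theorem give no information on Example 1.

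### III. Relation with the eigenvector conditions

The algebraic part of the conditions in [1] implies $R(k,b)\prec0$ for suitable $k$ and $b$ (see [7, Section 3]). Theorem 3 therefore replaces the permanence assumption of [1] by a finite computation, unless $g_l(e)=0$. The next example shows that the sign test cannot be omitted.

**Example 2:** The following system is the Lotka-Volterra form of a game of E. C. Zeeman [13]. With $k=(7,-15)^T$ and $b=1/4$,

$$A=\begin{bmatrix}-6&9\\-3&4\end{bmatrix},\qquad 4H=\begin{bmatrix}77&-105\\-105&165\end{bmatrix}\succ0,\qquad 4R=\begin{bmatrix}-147&204\\204&-285\end{bmatrix}\prec0 .$$

Here $w=(4,7,-15)$, $l=2$, $e=(1,0,0)$ and $g_2(e)=-1$. So $1_2$ is not globally attractive. Indeed, the origin is a second stable equilibrium. $\triangleleft$

## 4. Proofs of the Main Results

We first verify (2). For $S=S_{k,b}$ we have $\dot S=-bz^T\operatorname{diag}(k)Az-bk^TAz$, so

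$$\dot S+bS\,k^TAz=-b\,z^TR(k,b)z .$$

Together with $\frac{d}{dt}k^T\ln x=k^TAz$, this gives (2) for $b\neq0$. For $b=0$ the derivative is $k^T\operatorname{diag}(x)Az-k^TAz=z^TR(k,0)z$.

If all terms are logarithmic with $b_j\ne0$, the relations $x_i=y_i/y_0$ and $\sigma=1/y_0$ give

$$U=h(y)-\Theta^T\ln y,\qquad h=-\sum_j\frac{c_j}{b_j}\ln\frac{S_j}{\sigma}. \tag{8}$$

Each $S_j/\sigma$ is a linear function of $y$. Put

$$\rho(y)=\sum_{i=1}^n(y_i-y_0)^2=|z|^2/\sigma^2 .$$

On $\Delta$ this function is comparable to $|y-y^*|^2$, and (4) reads $U'\le-\varepsilon\rho$.

We use three standard facts.

**(F1)** If $H$ is symmetric and $(HA)^S\prec0$, then $A$ has no eigenvalue on the imaginary axis. An eigenvector $v$ for such an eigenvalue would give $\bar v^T(HA)^Sv=0$.

**(F2)** If $A$ has no eigenvalue on the imaginary axis and $1_n$ is globally attractive, then $A$ is Hurwitz. Otherwise the stable set of $1_n$ has measure zero.

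**(F3)** Let $e$ be an equilibrium of (5), and let $I$ be a set of indices with $e_i=0$ and $g_i(e)<0$. Then some solution with support $\operatorname{supp}(e)\cup I$ tends to $e$. Indeed, on that face the Jacobian is block triangular with transversal block $\operatorname{diag}(g_i(e))_{i\in I}$. The stable manifold therefore has a tangent vector whose $I$-coordinates are all positive.

**Proof of Theorem 1:** In case (a), the $\omega$-limit set is a nonempty compact invariant subset of $F\cap\operatorname{int}\mathbb R^n_+$. Since $U$ is eventually nonincreasing along the solution, it is constant on this set. Hence $\dot U=0$ there, and the set is $\{1_n\}$.

In case (b), $U+\theta^T\ln x$ extends continuously to $F$, so it is bounded along the tail of the solution. Since $U$ is bounded above there, $\theta^T\ln x$ is bounded below. As $x$ is bounded and $\theta>0$, the solution is persistent, and (a) applies.

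In case (c), the function $h$ in (8) is bounded on $\pi(F)$. So $-\Theta^T\ln y$ is bounded above along the tail, and $y$ stays in a compact subset of $\operatorname{int}\Delta$. The solution therefore exists for all $t\geq0$, is bounded and is persistent. Again (a) applies. $\triangleleft$

**Lemma 1:** *Let $D\subseteq\Delta$ be compact and convex. Let $\Lambda\in\mathbb R^{n+1}$ satisfy $\Lambda^Tg(e)>0$ at all equilibria $e\in D\cap\partial\Delta$. Then there is a smooth function $h$ on $\Delta$ with $h'-\Lambda^Tg<0$ on $D\cap\partial\Delta$.*

**Proof:** Let $E=D\cap\partial\Delta$, which we may assume nonempty. Suppose that no such $h$ exists. Then the functions $\Lambda^Tg-h'$ form an affine subspace of $C(E)$ that misses the open cone of positive functions. By the Hahn-Banach and Riesz theorems, there is a probability measure $\mu$ on $E$ with

$$\int\Lambda^Tg\,d\mu\le0,\qquad \int h'\,d\mu=0\ \text{ for all smooth }h .$$

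Applying the second relation to $h\circ\varphi_\tau$ shows that $\mu$ is invariant. Passing to an ergodic component, we may assume that it is ergodic. It is then concentrated on one open face, with index set $I\ne\{0,\dots,n\}$.

For $i\in I$ we have $(\ln y_i)'=g_i$ on this face. Birkhoff's theorem and Poincaré recurrence give $\int g_i\,d\mu=0$.

Put $e=\int y\,d\mu$ and $\alpha=\int y^TGy\,d\mu$. The point $e$ has support $I$, and it lies in $D$ by convexity. Moreover $(Ge)_i=\alpha$ for $i\in I$, so $e^TGe=\alpha$. Thus $e\in E$ is an equilibrium and $g(e)=\int g\,d\mu$. This gives $\Lambda^Tg(e)\le0$, a contradiction. $\triangleleft$

**Proof of Theorem 2:** Suppose that a certificate exists. Theorem 1(c) gives (i). Dividing (4) by $|z|^2$ and letting $z\to0$ gives $\sum_jc_jR_j\prec0$, so (F1) and (F2) give (ii).

By (8), we have $h'-\Theta^Tg\le-\varepsilon\rho$ on $\hat F\cap\operatorname{int}\Delta$. This set is dense in $\hat F$, and $h$ is smooth near $\hat F$, so the inequality holds on $\hat F$. At an equilibrium $h'=0$. Hence (iii) holds with $\Lambda=\Theta$.

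Conversely, assume (i)-(iii). We build a smooth Lyapunov function with a logarithmic singularity on $\partial\Delta$, and then approximate it by a certificate.

*Step 1: near the boundary.* The set $\hat F$ is convex, because $\pi$ maps segments to segments. Take $h$ from Lemma 1 with $D=\hat F$, and put $W=h-\Lambda^T\ln y$. Then $W\to+\infty$ at $\partial\Delta$. The derivative $W'=h'-\Lambda^Tg$ extends continuously to $\Delta$ and is negative on $\hat F\cap\partial\Delta$. By compactness there are $a>W(y^*)$ and $\eta>0$ such that

$$W'\le-\eta\quad\text{on }\hat F\cap\{W\ge a\}. \tag{9}$$

*Step 2: in the interior.* The set $K=\{W\le a+2\}$ is compact in $\operatorname{int}\Delta$. By (ii), there is a positive definite quadratic form $P$ in $y-y^*$ with $P'\le-\rho$ on a neighborhood of $y^*$. By (i) and (ii), $y^*$ attracts $K$ uniformly, so $\varphi_T(K)$ lies in this neighborhood for some $T>0$. The smooth function

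$$Y=P\circ\varphi_T+\int_0^T\rho\circ\varphi_\tau\,d\tau$$

has zero gradient at $y^*$. On $K$ it satisfies $Y'=(P'+\rho)\circ\varphi_T-\rho\le-\rho$.

*Step 3: gluing.* Choose a smooth nondecreasing function $\zeta$ that vanishes on $(-\infty,a]$ and has slope $1$ on $[a+1,\infty)$. Choose a smooth function $\chi$ equal to $1$ on $(-\infty,a+1]$ and to $0$ on $[a+2,\infty)$. For $N>0$, put

$$U_*=N\zeta(W)+\chi(W)Y .$$

On $\hat F\cap\{W\le a+1\}$ we have $U_*'\le Y'\le-\rho$, by (9). On the rest of $\hat F\cap\operatorname{int}\Delta$ we have $U_*'\le-N\eta+C_0$, with $C_0$ independent of $N$. Since $\rho$ is bounded, we can fix $N$ so large that

$$U_*'\le-\rho\quad\text{on }\hat F\cap\operatorname{int}\Delta. \tag{10}$$

Near $\partial\Delta$ we have $U_*=NW+\text{const}$. Hence $U_*=h_*-N\Lambda^T\ln y$, with $h_*$ smooth on all of $\Delta$. Near $y^*$ we have $U_*=Y$, so $\nabla U_*(y^*)=0$.

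*Step 4: density.* We claim that the span of the functions $\ln(p^Ty)$, $p\in\operatorname{int}\Delta$, is dense in $C^2(\Delta)$.

The choice $p=y^*$ gives a nonzero constant. Let $\sum_iv_i=0$ and $p=y^*+sv/(n+1)$ with $|s|$ small. This choice shows that the span contains $\ln(1+s\,v^Ty)$, which depends smoothly on $s$ as an element of $C^2(\Delta)$. The closure of the span contains all its $s$-derivatives at $s=0$, hence all powers of $v^Ty=v^T(y-y^*)$. Powers of linear forms span the polynomials, which are dense in $C^2(\Delta)$. The claim follows.

*Step 5: approximation.* Given $\delta>0$, choose $\tilde h=\sum_jc_j\ln(p^{(j)T}y)$ whose first and second derivatives differ from those of $h_*$ by at most $\delta$. Adding a term with $p=y^*$ changes no derivative. We may therefore assume that $\sum_jc_j=N\sum_i\Lambda_i$.

Let $k^{(j)}$ consist of the last $n$ entries of $p^{(j)}$, and let $b_j=-1$. Then $S_j/\sigma=p^{(j)T}y$ has a positive lower bound, and

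$$U:=\sum_jc_jL_{k^{(j)},-1}=\sum_jc_j\big(\ln(p^{(j)T}y)-p^{(j)T}\ln y\big)=\tilde h-\Theta^T\ln y,$$

with $\Theta=\sum_jc_jp^{(j)}$. Each summand has zero gradient at $y^*$, and so does $U_*$. Since the entries of $\Theta-N\Lambda$ sum to zero, it follows that

$$(n+1)(\Theta-N\Lambda)=\nabla(\tilde h-h_*)(y^*)=O(\delta).$$

In particular, $\Theta>0$ for small $\delta$.

Next,

$$(U-U_*)'=(\tilde h-h_*)'-(\Theta-N\Lambda)^Tg=O(\delta)$$

uniformly on $\Delta$. On a fixed small ball around $y^*$, the Hessian of $U-U_*$ is $O(\delta)$ and its gradient vanishes at the center. The vector field is $O(|y-y^*|)$, so $(U-U_*)'=O(\delta|y-y^*|^2)$ on this ball.

Outside the ball $\rho$ has a positive lower bound. Hence $|(U-U_*)'|\le C_1\delta\rho$ everywhere, with $C_1$ independent of $\delta$. For small $\delta$, (10) gives $U'\le-\rho/2$ on $\hat F\cap\operatorname{int}\Delta$, which is (4). $\triangleleft$

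**Proof of Corollary 2:** Replacing $A$ by $\tilde A$ changes the left side of (4) by $O(|\tilde A-A|\,|z|^2/\sigma)$. So a certificate on $\mathbb R^3_+$ remains one for nearby matrices, and Theorem 1(c) gives one implication.

Conversely, suppose that all matrices near $A$ give uniform boundedness and global attractivity. Applying (F2) to $A+\eta I$ with small $\eta>0$ shows that $A$ is Hurwitz. It remains to verify (iii). We begin with two observations.

First, $g_0(e)>0$ at every equilibrium with $e_0=0$. Otherwise, adding a small $\eta>0$ to every entry of $A$ preserves $e$ and lowers $g_0(e)$ by $\eta$. Then (F3) gives an unbounded solution. Applied to the vertices, this observation shows that $a_{ii}<0$.

Second, at every boundary equilibrium $\xi$ of (1), the vector $A(\xi-1_3)$ has a positive entry. Otherwise, adding $\eta$ to each $a_{ii}$ with $\xi_i=0$ makes the invasion rates of all absent species negative. Then (F3) contradicts global attractivity.

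It now suffices to find $\theta>0$ with

$$\theta^TA(\xi-1_3)>0\quad\text{at all boundary equilibria }\xi\text{ of (1)}. \tag{11}$$

Indeed, the equilibria at infinity form a compact set on which $g_0>0$, while $g_0=0$ at finite equilibria. So (iii) follows with $\Lambda=(\Lambda_0,\theta)$ and $\Lambda_0$ large.

At two-species equilibria, (11) holds for every $\theta>0$ by the second observation. Put $r=-A1_3$, which has a positive entry. The remaining equilibria are the origin and one axial point $E_i$ for each $r_i>0$. Let $\lambda_{ij}=r_j+a_{ji}r_i/|a_{ii}|$ be the invasion rate of species $j$ at $E_i$. If $r_i,r_j>0$, the equilibrium equations for the pair $\{i,j\}$ imply

$$d_{ij}\xi_i=|a_{jj}|\lambda_{ji},\qquad d_{ij}\xi_j=|a_{ii}|\lambda_{ij},\qquad d_{ij}=a_{ii}a_{jj}-a_{ij}a_{ji}. \tag{12}$$

Up to relabeling there are three cases.

*Case 1: only $r_1>0$.* Choose $\theta_2,\theta_3$ to satisfy (11) at $E_1$, and then take $\theta_1$ large.

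*Case 2: $r_1,r_2>0\ge r_3$.* If $\lambda_{12}\ge0$, choose $\theta_1,\theta_3$ to satisfy (11) at $E_2$, and then take $\theta_2$ large. (When $\lambda_{12}=0$, we have $\lambda_{13}>0$.) The case $\lambda_{21}\ge0$ is symmetric.

If both rates were negative, then $d_{12}<0$, and (12) would give an equilibrium $\xi$ with support $\{1,2\}$. There $A(\xi-1_3)=(0,0,\gamma)^T$ with $\gamma>0$. Cramer's rule gives $\det A=-\gamma d_{12}>0$, which is impossible for a Hurwitz $3\times3$ matrix.

*Case 3: $r>0$.* The origin imposes no constraint. The constraint at $E_i$ is either automatic or a lower bound on a ratio of the other two entries of $\theta$. The three constraints are solvable unless, after relabeling, they form a cycle

$$\theta_1>\kappa_1\theta_2,\quad\theta_2>\kappa_2\theta_3,\quad\theta_3>\kappa_3\theta_1,\qquad\kappa_i>0,\quad\kappa_1\kappa_2\kappa_3\ge1 .$$

Suppose that they do. In $\dot x=\operatorname{diag}(x)(r+Ax)$, decrease the off-diagonal entries of $A$ slightly with $r$ fixed, and rescale the new interior equilibrium to $1_3$. This gives a nearby matrix for which all six rates $\lambda_{ij}$ are smaller. We may therefore assume that $\kappa_1\kappa_2\kappa_3>1$, and then some $\theta>0$ strictly reverses all three inequalities. Since $\lambda_{ij}\lambda_{ji}<0$ for each pair, (12) excludes two-species equilibria.

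By uniform boundedness and compactness, the forward orbit of a compact set is bounded. Since $r>0$, the origin is repelling. Hence, for some $\eta>0$, all solutions starting near $E_1$ remain in $F_1=\{x\ge0:\eta\le\sum_ix_i\le1/\eta\}$.

Apply Lemma 1 with $D=\pi(F_1)$ and $\Lambda=(0,-\theta)$. The function $W=h+\sum_{i\ge1}\theta_i\ln y_i$ tends to $-\infty$ at $D\cap\partial\Delta$, and $W'<0$ in $D$ wherever $W$ is sufficiently negative. An interior solution starting close enough to $E_1$ thus keeps $W\le W(y^*)-1$ forever. This contradicts global attractivity.

So (11) is solvable in every case, and Theorem 2 gives the certificate. $\triangleleft$

**Proof of Theorem 3:** If $1_n$ is globally attractive, then $A$ is Hurwitz by (F1) and (F2). Lyapunov's equation $HA+A^TH=2R(k,b)$ then gives $H\succ0$. This proves (a).

Assume from now on that $H\succ0$. The case $b=0$ is the Volterra-Lyapunov theorem, so let $b\ne0$ and define $w$ as in (c). Then $\sum_iw_i=-1/b$.

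For $u\in w^\perp\subset\mathbb R^{n+1}$, put $v_i=u_i-u_0$ for $i=1,\dots,n$. Then $u_0=bk^Tv$, so $u\mapsto v$ is an isomorphism onto $\mathbb R^n$. Direct substitution gives

$$u^T\operatorname{diag}(w)u=v^THv,\qquad q(u):=u^T\operatorname{diag}(w)Gu=v^TR(k,b)v. \tag{13}$$

Thus, on $w^\perp$, the form $\operatorname{diag}(w)$ is positive definite and $q$ is negative definite. The vector $1_{n+1}$ is $\operatorname{diag}(w)$-orthogonal to $w^\perp$, and the form takes the value $-1/b$ on it. By Sylvester's law of inertia, $w>0$ if $b<0$. If $b>0$, then $w$ has one negative entry and $n$ positive entries.

Put $\ell(y)=w^Ty$, so that $S_{k,b}/\sigma=-b\ell$. For $b<0$, Theorem 1(c) applies on $\mathbb R^n_+$ with $U=L_{k,b}$ and $\Theta=w$. This proves (b). For the rest of the proof let $b>0$.

*The point $e$.* A point with the stated properties is a symmetric Nash equilibrium of the game $G$ with strategy $l$ deleted, so one exists. It satisfies $\ell(e)>0$. Also $e_ig_i(e)=0$ for all $i$, because these numbers are nonpositive and sum to zero.

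If $f$ is another such point, then $u=f/\ell(f)-e/\ell(e)$ lies in $w^\perp$, and

$$q(u)=-\frac{\sum_{i\ne l}w_i\big(e_ig_i(f)+f_ig_i(e)\big)}{\ell(e)\ell(f)}\ge0 .$$

Hence $u=0$ and $f=e$.

*A dichotomy.* Where $\ell=0$ we have $\ell'=q(y)<0$. By compactness there is $\eta>0$ with $\ell'\le-\eta$ wherever $|\ell|\le\eta$. So an interior solution of (5) either satisfies $\ell\le-\eta$ eventually, or satisfies $\ell>\eta$ for all $\tau\ge0$.

In the first case $y_l\ge\eta/|w_l|$ eventually, and

$$L_{k,b}=-b^{-1}\ln(-b\ell)-w^T\ln y$$

is eventually nonincreasing. Therefore $-\sum_{i\ne l}w_i\ln y_i$ is bounded above. The solution stays in a compact subset of $\operatorname{int}\Delta$, and it tends to $y^*$ by Theorem 1(a).

To study the region $\ell>0$, define

$$Z(y)=\ln\ell(y)-\sum_{i:\,e_i>0}\alpha_i\ln y_i,\qquad\alpha_i=\frac{w_ie_i}{\ell(e)},\qquad u=\frac y{\ell(y)}-\frac e{\ell(e)}\in w^\perp .$$

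Here $\alpha$ is a probability vector. Since $Gy=\ell(y)\big(Gu+Ge/\ell(e)\big)$, we obtain

$$Z'=\sum_iw_iu_i(Gy)_i=\ell(y)\,q(u)+\frac1{\ell(e)}\sum_iw_i\,g_i(e)\,y_i. \tag{14}$$

*The case $g_l(e)>0$.* All terms of the last sum in (14) are nonpositive. Suppose that an interior solution has $\ell>\eta$ forever. Then $Z\ge\ln\eta$, so (13) and (14) give $\int_0^\infty|u|^2d\tau<\infty$. Since $u'$ is bounded, $u\to0$, and hence $y\to e$.

But then $y_l\to0$ while $y_l'/y_l\to g_l(e)>0$, which is impossible. So every interior solution falls under the first case of the dichotomy, and $1_n$ is globally attractive.

*The case $g_l(e)<0$.* With $\ell_+=\sum_{i\ne l}w_iy_i$ we have

$$Z(y)-Z(e)=\ln\Big(1+\frac{w_ly_l}{\ell_+}\Big)+\sum_{i:\,e_i>0}\alpha_i\ln\frac{\alpha_i}{w_iy_i/\ell_+}.$$

Near $e$, the first term is $O(y_l)$. The second is a relative entropy. It is nonnegative and vanishes only if $(y_i)_{i\ne l}$ is proportional to $(e_i)_{i\ne l}$. For large $N$, the function $Z+Ny_l$ therefore has a strict local minimum on $\Delta$ at $e$. Increasing $N$ if necessary, (14) gives

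$$(Z+Ny_l)'\le y_l\Big(\frac{w_lg_l(e)}{\ell(e)}+Ng_l(y)\Big)\le0$$

near $e$. So $e$ is Lyapunov stable, and interior solutions starting near it do not tend to $y^*$. $\triangleleft$

## 5. Conclusions

Allowing indefinite terms to compensate one another turns the Lyapunov functions of [7] into a criterion with an exact range. On the whole orthant, its strict form covers precisely the globally attractive equilibria with Hurwitz Jacobian for which Jansen's inequalities are solvable. Two terms suffice for the Zeeman-Zeeman system.

Three questions remain open. The proof of Theorem 2 gives no bound on the number of terms. We have no converse to the semidefinite form of Theorem 1 for non-hyperbolic equilibria. Finally, Theorem 3 does not decide the case $g_l(e)=0$.

## References

[1] S. Baigent and Z. Hou, Global stability of interior and boundary fixed points for Lotka-Volterra systems, *Differ. Equ. Dyn. Syst.* 20 (2012), 53-66.

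[2] B. M. Garay and J. Hofbauer, Robust permanence for ecological differential equations, minimax, and discretizations, *SIAM J. Math. Anal.* 34 (2003), 1007-1039.

[3] B. S. Goh, Global stability in many-species systems, *Amer. Naturalist* 111 (1977), 135-143.

[4] J. Hofbauer, On the occurrence of limit cycles in the Volterra-Lotka equation, *Nonlinear Anal.* 5 (1981), 1003-1007.

[5] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*, Cambridge University Press, 1998.

[6] W. Jansen, A permanence theorem for replicator and Lotka-Volterra systems, *J. Math. Biol.* 25 (1987), 411-422.

[7] I. Karafyllis, Results for global attractivity of interior equilibrium points for Lotka-Volterra systems, *Dyn. Syst.* 41 (2026), 441-458; arXiv:2512.11384.

[8] G. Lu and Z. Lu, Geometric approach for global asymptotic stability of three-dimensional Lotka-Volterra systems, *J. Math. Anal. Appl.* 389 (2012), 591-596.

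[9] M. M. Peet, Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions, *IEEE Trans. Automat. Control* 54 (2009), 979-987.

[10] S. J. Schreiber, Criteria for $C^r$ robust permanence, *J. Differential Equations* 162 (2000), 400-426.

[11] I. Tobasco, D. Goluskin and C. R. Doering, Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems, *Phys. Lett. A* 382 (2018), 382-386.

[12] H. A. Wang, Y. Shao and W. P. Dai, The Hofbauer-Sigmund conjecture for three-species Lotka-Volterra systems, arXiv:2612.39706 (2026).

[13] E. C. Zeeman, Population dynamics from game theory, in *Global Theory of Dynamical Systems*, Lecture Notes in Math. 819, Springer, 1980, 471-497.

[14] E. C. Zeeman and M. L. Zeeman, From local to global behavior in competitive Lotka-Volterra systems, *Trans. Amer. Math. Soc.* 355 (2003), 713-734.
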